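# Secure Distributed Lossless Compression with Non-Vanishing Error: Rate Region and Higher-Order Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trade-off between reliability and secrecy in distributed lossless compression is studied. Two correlated sources are encoded separately, and an eavesdropper with side information reads the first encoder's message. The compression-equivocation region of this model is known for vanishing error. Here it is determined for every finite source and every error probability $\epsilon<1$. The largest equivocation at blocklength $N$ is then found up to $o(\sqrt N)$, provided that the source is strictly positive, the rates are interior to the Slepian-Wolf region, and the optimal equivocation rate has a positive derivative in the second encoder's rate. For fixed $\epsilon$, the expansion has terms of order $N$, $\sqrt{N\ln N}$ and $\sqrt N$, with single-letter coefficients. For uncoded side information at the receiver, the first two terms are obtained under positivity and a nondegeneracy condition. No degradedness is assumed.

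## I. Introduction

Sensors that report private measurements work with blocks of limited length, and they can often tolerate the loss of some blocks. A rate region defined by vanishing error does not show what a finite block costs in secrecy, or what a tolerated error buys. This paper addresses both questions.

We use the model of Gündüz, Erkip and Poor [1]. Alice and Charlie compress correlated observations for Bob, who must recover both. Eve has her own observation, reads Alice's message, and wants to learn Alice's source.

In [2], Prabhakaran and Ramchandran show that Slepian-Wolf binning need not minimize leakage when Eve has side information. The main theorem of [1] states inner and outer bounds on the compression-equivocation region. In [3], Villard and Piantanida point out that this outer bound is incorrect, and they determine the region for vanishing error. Their theorem is the closest earlier result, and it is the case $\epsilon=0$ of our Theorem 3.1.

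Errors are known to improve average secrecy in wiretap channels [4] and in hypothesis testing [5], by a time-sharing argument that we also use. Our $\sqrt N$ term has the form found in [6] for variable-length compression. Backoffs of order $\sqrt{N\ln(1/\epsilon)}$ and $\sqrt{N\ln N}$ occur in variable-rate Slepian-Wolf coding [7] and under long-term power constraints [8], respectively. Second-order problems with auxiliary variables are studied in [9]–[11], and conditional variances and supporting hyperplanes like ours appear in [10], [11]. Those works concern coding rates and, in [11], secret keys under total variation.

Our converse conditions on correct decoding, as in [12], and changes the channel, as in the sphere-packing bound [13]. The difficulty is that the best change of channel depends on the auxiliary variable, which is identified only after the change has been made. We resolve this by constructing the new channel recursively from its own posteriors.

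Section II gives the model. Section III states the region and the expansion, and Section IV treats uncoded side information. The proofs are in the appendices.

## II. System Model

The triples $(A_i,C_i,E_i)$ are i.i.d. on a finite alphabet $\mathcal A\times\mathcal C\times\mathcal E$. Write $P=p_A$, $W=p_{C|A}$ and $Z=p_{E|A}$, and assume without loss of generality that $P$ has full support. For an input law $\pi$, the output law of $W$ is $\pi W$ and the mutual information is $I(\pi,W)$. Rows are written $W_a$. Logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ norm. The source is *positive* if $|\mathcal A|\ge2$ and $W$ and $Z$ have no zero entries.

In an $(M_A,M_C,N)$ code, Alice sends $J=f_A(A^N)\in\{1,\dots,M_A\}$, Charlie sends $f_C(C^N)\in\{1,\dots,M_C\}$, and Bob applies a decoder $g$. The error probability is $P_e=\Pr\{g(J,f_C(C^N))\ne(A^N,C^N)\}$. Our codes are deterministic, while our converses allow private randomization.

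**Definition 2.1.** A nonnegative triple $(R_A,R_C,\Delta)$ is *$\epsilon$-achievable* if, for every $\nu>0$ and all large $N$, some code satisfies
$$\ln M_A\le N(R_A+\nu),\quad \ln M_C\le N(R_C+\nu),\quad P_e\le\epsilon+\nu,\quad H(A^N|J,E^N)\ge N(\Delta-\nu).$$
The set of these triples is $\mathcal R(\epsilon)$.

**Definition 2.2.** For given rates, $H^*(N,\epsilon)$ is the supremum of $H(A^N|J,E^N)$ over codes with $M_A\le e^{NR_A}$, $M_C\le e^{NR_C}$ and $P_e\le\epsilon$.

## III. Secure Distributed Compression with Errors

For $R_C\ge H(C|A)$, let
$$\Delta_0(R_C)=\max\{I(A;C|U)-I(A;E|U):\ U-A-(C,E),\ H(C|U)\le R_C\}.\tag{1}$$
A maximizing $U$ is called *optimal*. Theorem 4 of [3] states that $\mathcal R(0)$ is described by $0\le\Delta\le\Delta_0(R_C)$ and
$$R_A\ge H(A|C),\qquad R_C\ge H(C|A),\qquad R_A+R_C\ge H(A,C).\tag{2}$$

**Theorem 3.1.** *For every finite source and $0\le\epsilon<1$, the region $\mathcal R(\epsilon)$ is described by (2) and*
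$$0\le\Delta\le(1-\epsilon)\Delta_0(R_C)+\epsilon H(A|E).\tag{3}$$

*Proof:* See Appendix A. ∎

The function $\Delta_0$ is concave and nondecreasing, so it is differentiable at all but countably many rates.

**Definition 3.1.** Let the source be positive, and let $\lambda=\Delta_0'(R_C)$ exist. Put
$$V(U)=\mathbb E\operatorname{Var}\Big[\ln\frac{W(C|A)}{p_{C|U}(C|U)}\,\Big|\,A,U\Big],\qquad \sigma_C^2=\mathbb E\operatorname{Var}[\ln W(C|A)\,|\,A].$$
Let $v_0$ be the minimum of $V(U)$ over optimal $U$, and set
$$\sigma=(1-\lambda)\sqrt{v_0}+\lambda\sigma_C.\tag{4}$$
For an optimal $U$ and a letter $u$ with $p(u|a)>0$, let
$$\varphi(a)=(1-\lambda)D(W_a\|p_{C|U=u})-D(Z_a\|p_{E|U=u}).\tag{5}$$
Lemma B.1 shows that this depends on neither $U$ nor $u$. Finally, let
$$\psi(a)=\varphi(a)-\lambda H(W_a),\quad \jmath(a)=\mathbb E[-\ln p_{A|E}(a|E)\,|\,A=a]-\psi(a),\quad \sigma_A^2=\operatorname{Var}\jmath(A).\tag{6}$$

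With $\Phi$ the standard normal distribution function, put $G(\epsilon)=(2\pi)^{-1/2}e^{-\Phi^{-1}(\epsilon)^2/2}$ and $G(0)=G(1)=0$. The following expansion is the main result.

**Theorem 3.2.** *Let the source be positive, let (2) hold strictly, and let $\lambda=\Delta_0'(R_C)$ exist. Assume that either*

*(a) $\lambda>0$, or*

*(b) $\lambda=0$ and every optimal $U$ is independent of $E$.*

*Fix $\beta>0$ and put $z=\sqrt{\max\{\ln N,\,2\ln(1/\epsilon)\}}$. Then, uniformly in $N^{-\beta}\le\epsilon<1$,*
$$H^*(N,\epsilon)=N\big[(1-\epsilon)\Delta_0+\epsilon H(A|E)\big]-(1-\epsilon)\sigma z\sqrt N+\sigma_AG(\epsilon)\sqrt N+o(\sqrt N).\tag{7}$$

*Proof:* See Appendix B. ∎

Case (a) covers all but countably many $R_C$ below the rate at which $\Delta_0$ saturates. The optimal $U$ need not be unique.

For fixed $\epsilon$, the second term is $-(1-\epsilon)\sigma\sqrt{N\ln N}$. Alice spends nearly the whole error budget by abstaining on the blocks that would leak most, and she codes the other blocks with error probability about $N^{-1/2}$. The theorem also sharpens [3] in the vanishing-error regime. For $\beta>1/2$ it gives
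$$H^*(N,N^{-\beta})=N\Delta_0-\sigma\sqrt{2\beta N\ln N}+o(\sqrt N).$$

**Corollary 3.3.** *Let $E$ be constant, let the source be positive, and let (2) hold strictly with $R_C\ne H(C)$. Then (7) holds with*
$$\Delta_0=\min\{R_C-H(C|A),I(A;C)\},\quad \sigma^2=\mathbb E\operatorname{Var}[\imath|A],\quad \sigma_A^2=\operatorname{Var}\mathbb E[\imath|A],$$
*where $\imath=\ln p_{AC}(A,C)$ if $R_C<H(C)$, and $\imath=\ln p_{A|C}(A|C)$ if $R_C>H(C)$.*

*Proof:* In the first case $\lambda=1$ and $\varphi=0$. In the second, $\lambda=0$ and every optimal $U$ is independent of $C$. Substitute in (4)–(6). ∎

## IV. Uncoded Side Information at Bob

For $R_C>\ln|\mathcal C|$, Charlie can forward $C^N$ itself, and $\lambda=0$. Theorem 3.2 does not cover this case when an optimal $U$ depends on $E$. To treat it, consider the gap function
$$\delta(\pi)=\langle\varphi,\pi\rangle-(1-\lambda)I(\pi,W)+I(\pi,Z).\tag{8}$$
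By Lemma B.1, it is nonnegative and vanishes at the posteriors $p_{A|U=u}$ of every optimal $U$.

**Definition 4.1.** The gap is *regular* if its zero set $\mathcal S$ is finite and affinely independent, and $\delta(\pi)\ge c\operatorname{dist}(\pi,\mathcal S)^2$ for some $c>0$.

**Theorem 4.1.** *Let the source be positive, let (2) hold strictly, and suppose that $\lambda=0$ and the gap is regular. Then (7) holds, uniformly in $N^{-\beta}\le\epsilon<1$, with remainder $o(\sqrt{N\ln N})$ in place of $o(\sqrt N)$.*

*Proof:* See Appendix C. The argument uses the Majority Is Stablest theorem [14] to show that, in a good code, the auxiliary variable is asymptotically unaffected by Eve's noise. ∎

For example, let $A$ be a uniform bit and let $Z$ be a binary symmetric channel with crossover $0.2$. Let $W$ be a binary symmetric channel with crossover $0.05$, followed by erasure with probability $2/3$. In the variable $w=1-2\pi(1)$, the even function $I(\pi,W)-I(\pi,Z)$ has derivative
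$$0.6\operatorname{artanh}(0.6w)-0.3\operatorname{artanh}(0.9w).$$
On $[0,1]$ this derivative rises from zero and then falls, with negative slope, to a negative value. There are thus exactly two maximizers, both nondegenerate. The gap is regular, and the optimal $U$ is a noisy copy of $A$.

## V. Conclusion

We have determined the secure distributed compression region of every finite source at every error probability below one. For positive sources and interior rates, we have found three terms of the optimal equivocation under (a) or (b), and two terms at saturated rates with a regular gap. The higher-order terms are not determined here for sources with zeros, for rates on the boundary of (2) or at corners of $\Delta_0$, or for the remaining saturated cases.

## Appendix A: Proof of Theorem 3.1

For a law $p$ on $\mathcal A$, let $\mathcal K(p)$ be the set of triples
$$(x,y,v)=(I(A;C|U),\,I(A;E|U),\,V(U)),$$
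where $A\sim p$, $U$ is arbitrary, and $C,E$ are generated from $A$ by $W,Z$. Each coordinate is the mean of a continuous function of the posterior $\pi_U=p_{A|U}$. Hence the graph of $\mathcal K$ is compact and convex, and $|\mathcal U|\le|\mathcal A|+3$ suffices. Define
$$\Psi(p,\rho)=\max_{\mathcal K(p)}\big[\min\{x,\rho\}-y\big],\qquad r(p)=R_C-\sum_ap(a)H(W_a),\qquad r=r(P).\tag{9}$$
The function $\Psi$ is jointly concave, and it is nondecreasing and 1-Lipschitz in $\rho$.

The constraint in (1) reads $x\le r$. Time sharing with $U=A$ multiplies $(x,y,v)$ by any factor in $[0,1]$. Therefore $\Psi(P,r)=\Delta_0$. For the same reason, whenever $v_0$ is defined, every maximizer in $\Psi(P,r)$ has $v\ge v_0$.

A *$(p,\eta)$-codebook* is a set $\mathcal B$ of words of type $p$, with disjoint sets $\mathcal D(a^N)\subseteq\mathcal C^N$ satisfying
$$W^N(\mathcal D(a^N)|a^N)\ge1-\eta,\qquad \sum_{a^N\in\mathcal B}|\mathcal D(a^N)|\le e^{NR_C}.$$
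We call $\{C^N\in\mathcal D(A^N)\}$ *success*. Let $\Gamma(\mathcal B)$ be the maximum of $H(A^N|E^N)$ over laws on $\mathcal B$, and let $P^*$ attain it. By concavity, $\Gamma(\mathcal B)\le NH_p(A|E)$, where the subscript indicates the law of $A$.

Consider any law $P'$ of $(A^N,C^N)$ under which success is certain and $d=D(P'\|P^*W^N)<\infty$. Generate $E^N$ from $A^N$ through $Z^N$, conditionally independently of $C^N$. With $Q$ independent and uniform on $\{1,\dots,N\}$, put
$$U=(Q,C^{Q-1},E_{Q+1}^N),\qquad k=I(C_Q;U|Q,C^{Q-1}),\qquad x'=H(C_Q|U)+\mathbb E'\ln W(C_Q|A_Q).$$
Let $(x,y,v)\in\mathcal K(p)$ be the triple of the pair $(A_Q,U)$, and let $W_i'$ be the law of $C_i$ given $(A^N,C^{i-1})$.

**Lemma A.1.** *We have $y+k\le I(p,Z)$, and*
$$\Gamma(\mathcal B)\le N\big[\min\{x',\,N^{-1}\ln|\mathcal B|-k\}-y\big]+2d,\tag{10}$$
$$\mathbb E'\|W_Q'-W_{A_Q}\|^2\le2d/N.\tag{11}$$

*Proof:* Stationarity of $P^*$ gives $\mathbb E[-\ln P^*(a^N|E^N)\,|\,A^N=a^N]=\Gamma(\mathcal B)$ on its support. Averaging under $P'$ and using the chain rule for divergence, we get $H(A^N|E^N)\ge\Gamma(\mathcal B)-d$ under $P'$.

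By the definition of $k$ and the Csiszár sum identity [13],
$$H(C^N)=N[H(C_Q|U)+k],\qquad H(E^N)=N[H(E_Q|U)+k].$$
Thus $N(y+k)=I(A^N;E^N)\le NI(p,Z)$.

Next, $H(C^N|A^N)\ge-\mathbb E'\ln W^N(C^N|A^N)-d$. Since $C^N$ determines $A^N$,
$$H(A^N)=I(A^N;C^N)\le N(x'+k)+d.$$
Also $H(A^N)\le\ln|\mathcal B|$, and (10) follows. The chain rule and Pinsker's inequality give (11). ∎

If $d=o(N)$, then (11) and uniform continuity of entropy give $H(C_Q|U)=\mathbb E'H(\pi_UW)+o(1)$ and $x'=x+o(1)$. For positive sources, Gibbs' inequality also gives
$$x'-x\le\mathbb E'\sum_c\big[W_Q'(c)-W(c|A_Q)\big]\ln\frac{W(c|A_Q)}{(\pi_UW)(c)},\tag{12}$$
and the logarithm is bounded.

**Lemma A.2.** *Uniformly over $(p,1-1/N)$-codebooks, $\Gamma(\mathcal B)\le N\Psi(p,r(p))+o(N)$. For positive sources the remainder is $O(\sqrt{N\ln N})$.*

*Proof:* By Hoeffding's inequality, outside a set of probability $1/(2N)$,
$$-\ln W^N(C^N|a^N)\ge NH_p(C|A)-O(\sqrt{N\ln N}).$$
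Hence $\ln|\mathcal D(a^N)|\ge NH_p(C|A)-O(\sqrt{N\ln N})$, and so $\ln|\mathcal B|\le Nr(p)+O(\sqrt{N\ln N})$. Let $P'$ be $P^*W^N$ conditioned on success, so that $d\le\ln N$. Apply (10) and the estimates of $x'-x$ above. ∎

*Outer bound:* The strong converse of the Slepian-Wolf theorem [15] gives (2). Randomness at Charlie or Bob does not affect the equivocation, so fix it at its best value. For each message $j$, the sets
$$\mathcal D_j(a^N)=\{c^N:g(j,f_C(c^N))=(a^N,c^N)\}$$
are disjoint and have total size at most $M_C$. Let $\mathsf e=1-W^N(\mathcal D_J(A^N)|A^N)$, so that $\mathbb E\mathsf e=P_e$.

Split $[0,1]$ into at most three intervals. Reveal to Eve the type $p$ of $A^N$ and the interval containing $\mathsf e$. This lowers the equivocation by $O(\ln N)$. Given $J$ and these data, $E^N$ is still the output of $Z^N$, and $A^N$ lies in a $(p,\eta)$-codebook, where $\eta$ is the right endpoint of the interval.

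Here we split at $1-1/N$ and use the rate $R_C+\nu$. The upper interval has probability $u\le\epsilon+\nu+1/N$. The type tends to $P$ in probability, so Lemma A.2 gives
$$N^{-1}H(A^N|J,E^N)\le(1-u)\Delta_0(R_C+\nu)+uH(A|E)+o(1).$$
Since $\Delta_0\le H(A|E)$, letting $N\to\infty$ and $\nu\to0$ proves (3).

*Inner bound:* If $H(A)=0$, then (3) does not depend on $\epsilon$ and [3] applies. Otherwise, both encoders send their first $\lceil\sqrt N\rceil$ symbols uncoded, and they use the code of [3] on the rest. Choose a set of prefixes of $A^N$ whose probability tends to $\epsilon$. On this set, Alice replaces her coded message by a constant. The prefix is independent of the remaining symbols, so the equivocation rate approaches the right side of (3), while $P_e\le\epsilon+o(1)$. ∎

## Appendix B: Proof of Theorem 3.2

We may assume $\beta\ge1$. Constants $K$ depend only on the source, the rates and $\beta$, and all estimates are uniform in $\epsilon$. Call a type *near* if $\|p-P\|\le K_0\sqrt{\ln N/N}$. We choose $K_0$ so that the other types have total probability at most $N^{-\beta-1}$. They then contribute $o(1)$ to the equivocation bounds below.

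Put $L=H(A|E)-\Delta_0$. For an optimal $U$, we have $L=I(U;A|E)+H(A|C,U)$. By positivity, the second term vanishes only if $U$ determines $A$, and then the first equals $H(A|E)>0$. Thus $L>0$.

### 1) Perturbing the single-letter problem

Let $\omega(v)=\min\{v,v_0\}/\sqrt{v_0}$, with $\omega=0$ if $v_0=0$. For $t\ge0$ and a constant $K_1\ge0$, define
$$F^-(p,t)=\max_{\mathcal K(p)}\big[\min\{x-t\sqrt v,\ r(p)-t\sigma_C\}-y\big],$$
$$F^+(p,t)=\max_{\mathcal K(p),\ 0\le k\le I(p,Z)-y}\big[\min\{x-t\omega(v)+K_1t\sqrt k,\ r(p)-t\sigma_C-k\}-y\big],$$
$$F^0(p,t)=\Delta_0+\langle\psi,p-P\rangle-\sigma t.$$

**Lemma B.1.** *The vector $\varphi$ is well defined. The gap (8) is nonnegative and vanishes at optimal posteriors. We have $\langle\varphi,P\rangle+\lambda r=\Delta_0$ and $\Psi(p,r(p))\le F^0(p,0)$. Moreover, there is $\kappa>0$ such that, as $s=t+\|p-P\|\to0$,*
$$F^-\ge F^0-O(s^{1+\kappa}),\qquad F^+\le F^0+O(s^{1+\kappa}).$$
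*Only the last inequality requires (a) or (b).*

*Proof:* Any affine function supporting $\Psi$ at $(P,r)$ has the form $\langle\varphi,p\rangle+\lambda\rho$ for some vector $\varphi$, and $0\le\lambda\le1$. Define $\delta$ by (8) with this vector. Taking $U$ constant, $p=\pi$ and $\rho=I(\pi,W)$ shows that $\delta\ge0$. For an optimal $U$,
$$\Delta_0=x-y\le(1-\lambda)x+\lambda r-y=\Delta_0-\mathbb E\delta(\pi_U).$$
So $\delta(\pi_u)=0$ for each $u$. Differentiating $\delta$ at this minimum, within the support of $\pi_u$, gives (5). These supports cover $\mathcal A$, so the supporting function is unique. Hence $\Psi$ is differentiable at $(P,r)$, and the first assertions follow.

Let $\Psi_w$ be (9) with the extra constraint $v\le w$. It is jointly concave in $(p,\rho,w)$, and $\Psi_w(P,r)=\Delta_0$ for $w\ge v_0$. At $(P,r,w)$ with $w>v_0$, every supporting function has zero slope in $w$, and therefore supports $\Psi$. Thus $\Psi_w$ is differentiable at $(P,r)$ with the same gradient as $\Psi$. Now
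$$F^-(p,t)\ge\Psi_w\big(p,\,r(p)-t\sigma_C+t\sqrt w\big)-t\sqrt w .$$
Expanding and letting $w\downarrow v_0$ gives $F^-\ge F^0-o(s)$.

Since $F^+\ge F^-$, every limit of maximizers of $F^+$ as $s\to0$ satisfies $\min\{x,r-k\}-y\ge\Delta_0$. It therefore maximizes $\Psi(P,r)$, and $v\ge v_0$. It also has $k=0$:

- Under (a), this follows from $\Psi(P,r-k)\le\Delta_0-\lambda k$.
- Under (b), $\delta\ge0$ gives $x-y\le\Delta_0$. Hence $x\le r$ and $U$ is optimal, so $k\le I(P,Z)-y=I(U;E)=0$.

Consequently,
$$F^+(p,t)\le\Psi\big(p,\,r(p)-t\sigma_C+t\sqrt{v_0}\big)-t\sqrt{v_0}+o(t)\le F^0+o(s).$$

Finally, positivity makes the integrands of $x,y,v$ analytic on a neighborhood of the simplex. The cardinality bound then shows that $F^\pm$ are globally subanalytic. So are the maxima of $[F^0-F^-]^+$ and $[F^+-F^0]^+$ over $t+\|p-P\|\le s$. A globally subanalytic function of $s$ either vanishes near $0^+$ or is asymptotic to $cs^q$ with $c\neq0$ and $q$ rational [16]. Hence each $o(s)$ above is $O(s^{1+\kappa})$. ∎

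For near types and $t=O(\sqrt{\ln N/N})$, we have $Ns^{1+\kappa}=o(\sqrt N)$. We also have
$$H_p(A|E)=H(A|E)+\langle\psi+\jmath,p-P\rangle+O(\|p-P\|^2).$$
Let $p$ be the random type of $A^N$, so that $\mathbb Ep=P$, and put $Y=N\langle\jmath,p-P\rangle$. If $t\sqrt N=z+o(1)$, then for every event $\mathcal T$,
$$N\,\mathbb E\big[1_{\mathcal T^c}F^0(p,t)+1_{\mathcal T}H_p(A|E)\big]=\Theta(\mathcal T)+o(\sqrt N),\tag{13}$$
where
$$\Theta(\mathcal T)=N\Delta_0-\sigma z\sqrt N+(NL+\sigma z\sqrt N)\Pr(\mathcal T)+\mathbb E[Y1_{\mathcal T}].$$
By the central limit theorem and bounded variance, the quantile function of $Y/\sqrt N$ converges in $L^1$ to that of $\mathcal N(0,\sigma_A^2)$. Therefore, uniformly in $\mathcal T$,
$$\mathbb E[Y1_{\mathcal T}]\le\sigma_AG(\Pr(\mathcal T))\sqrt N+o(\sqrt N),\tag{14}$$
with equality when $\mathcal T$ collects the largest values of $Y$.

### 2) Achievability

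Let $\eta=\min\{\epsilon,N^{-1/2}\}/\ln N$, $t=\sqrt{2\ln(1/\eta)/N}$ and $\chi=\ln^2N$. Then $t\sqrt N=z+o(1)$.

Alice abstains on an event $\mathcal T$. It consists of the types that are not near, together with a set of words with the largest values of $Y$ and total probability in $[\epsilon-5\eta,\epsilon-4\eta]$. Such a set exists because single words have exponentially small probability.

For each near type $p$, take a maximizer in $F^-(p,t)$ and put
$$\ell=N\min\{x-t\sqrt v,\ r(p)-t\sigma_C\}.$$
Round the law of $(U,A)$ to a joint type with marginal $p$. By positivity, this changes $x,y,v$ by $O(1/N)$. Information quantities below refer to this joint type. By type covering [13], $\exp(NI(U;A)+O(\ln N))$ words $u^N$ suffice to give every $a^N$ of type $p$ a partner of this joint type.

Assign the words $a^N$ independently and uniformly to $\lceil\exp(NH(A|U)-\ell+2\chi)\rceil$ bins. The preliminary message $J_0$ consists of $p$, the partner and the bin. On $\mathcal T$ it consists of $p$ and an abstention symbol. Alice sends a random hash of $J_0$ with $\lfloor e^{NR_A}\rfloor$ values. Charlie sends an independent random hash of $C^N$ with $\lfloor e^{NR_C}\rfloor$ values.

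Call $(a^N,c^N)$ *admissible* if $a^N\notin\mathcal T$, the pair is jointly typical with a small fixed tolerance, and
$$\sum_i\ln\frac{W(c_i|a_i)}{p_{C|U}(c_i|u_i)}\ge\ell-\chi,\qquad -\ln W^N(c^N|a^N)\le\ell':=N(R_C-r(p)+t\sigma_C)+\chi.\tag{15}$$
Bob looks for a unique admissible pair that matches both hashes.

Given $a^N$, the two sums in (15) have independent bounded terms. Their standard deviations are $\sqrt{Nv}+O(1)$ and $\sigma_C\sqrt N+O(\sqrt{\ln N})$. By Bernstein's inequality, each test fails with probability at most $\eta$. Typicality fails with exponentially small probability. There are four kinds of competing pairs.

1. *A different $J_0$.* Since (2) is strict, the usual Slepian-Wolf count gives an exponentially small collision probability.
2. *The same $a^N$.* There are at most $e^{\ell'}\le e^{N(R_C-r/2)}$ such pairs, so the same conclusion holds.
3. *Another $a^N$ with the same type, partner and bin, and the same $c^N$.* By (15), each candidate has mass at least $\exp(-NH(A|U)+\ell-\chi)$ under $\prod_ip_{A|UC}(\cdot|u_i,c_i)$. The probability that one of them falls in the bin is thus at most $e^{-\chi}$.
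4. *As in 3, but with another $c^N$.* There are at most $\exp(NH(A|U)+\ell')$ candidates, and $\ell'\le NR_C-\ell+\chi$. The collision probability is at most $2e^{-\chi}$.

Some deterministic code therefore has $P_e\le\Pr(\mathcal T)+3\eta\le\epsilon$.

For every realization of the code,
$$H(A^N|J,E^N)\ge H(A^N)-H(J_0)-I(A^N;E^N|J_0).$$
Here $H(A^N)\ge N\mathbb EH(p)$, and counting gives $H(J_0)\le\mathbb E[1_{\mathcal T^c}(NH(p)-\ell)]+O(\chi)$. Given a value of $J_0$, memorylessness and concavity bound $I(A^N;E^N)$ by $Ny+O(1)$ off $\mathcal T$, and by $NI(p,Z)$ on $\mathcal T$. Hence
$$H(A^N|J,E^N)\ge N\,\mathbb E\big[1_{\mathcal T^c}F^-(p,t)+1_{\mathcal T}H_p(A|E)\big]-O(\chi).$$
Since $N\eta=o(\sqrt N)$, Lemma B.1, (13) and (14) give the lower bound in (7). This part uses neither (a) nor (b).

### 3) Converse for one codebook

From now on, $\eta=\min\{\epsilon,N^{-1/2}\}\ln^2N$ and $t=\sqrt{2\ln(1/\eta)/N}$. Again $t\sqrt N=z+o(1)$.

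**Lemma B.2.** *Under (a) or (b), uniformly over $(p,\eta)$-codebooks of near type,*
$$\Gamma(\mathcal B)\le NF^0(p,t)+o(\sqrt N).\tag{16}$$

*Proof:* Fix $\gamma>0$.

*Size of the codebook.* We use Cramér's theorem [17, Ch. VIII]. For independent bounded summands with total variance of order $N$, the probability of exceeding the mean by $w$ standard deviations is $(1+o(1))\Phi(-w)$, uniformly for $0\le w\le K\sqrt{\ln N}$.

Apply it to $-\ln W^N(C^N|a^N)$ with $w=t\sqrt N-\gamma$. For large $N$ this tail has probability at least $2\eta$, so its intersection with $\mathcal D(a^N)$ has probability at least $\eta$. Therefore
$$\ln|\mathcal D(a^N)|\ge NH_p(C|A)+w\sigma_C\sqrt N-O(\ln N).$$
If $\sigma_C=0$, the sum is constant and this bound is immediate. Since $\gamma$ is arbitrary,
$$\ln|\mathcal B|\le N(r(p)-t\sigma_C)+o(\sqrt N).\tag{17}$$

*Reference laws.* Let $q_i$ be any mixture of the rows of $W$ that is a function of $(A^N,C^{i-1})$. Put
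$$\xi_i(c)=\ln\frac{W(c|A_i)}{q_i(c)}-D(W_{A_i}\|q_i),\qquad v_i=\sum_cW(c|A_i)\xi_i(c)^2,\qquad \xi_i=\xi_i(C_i).$$
These quantities are bounded. For $P'$ as in Lemma A.1, let $m^2=\mathbb E'\|q_Q-\pi_UW\|^2$. Replace $\pi_UW$ by $q_Q$ in (12) and in the definition of $v$. The logarithm is Lipschitz on mixtures of rows, so (11) and the Cauchy-Schwarz inequality give
$$x'\le x+\mathbb E'\xi_Q+Km\sqrt{d/N},\qquad |v-\mathbb E'v_Q|\le Km.\tag{18}$$

*The tilted law.* Given $0<s\le t$, put $\theta=s/\sqrt{v_0}$. If $v_0=0$, put $\theta=0$ instead. Let $\tau$ be the largest $i\le N$ with $v_1+\dots+v_i\le Nv_0$. The event $\{i\le\tau\}$ is determined by $(A^N,C^{i-1})$, and
$$S:=\sum_{i\le\tau}v_i=\min\Big\{\sum_{i\le N}v_i,\ Nv_0\Big\}+O(1).$$
Under $\tilde P$, draw $A^N\sim P^*$. Then draw $C_i$ with probabilities proportional to $W(c|A_i)e^{-\theta\xi_i(c)}$ for $i\le\tau$, and from $W_{A_i}$ afterwards.

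Let $X_i=\sum_{j\le i}(\xi_j-\tilde{\mathbb E}[\xi_j|A^N,C^{j-1}])$. This is a martingale with bounded increments. In a tilted step, $\xi_i$ has conditional mean $-\theta v_i+O(\theta^2)$, and the normalizing constant has logarithm $\theta^2v_i/2+O(\theta^3)$. Hence, pointwise,
$$\sum_i\xi_i=X_N-\theta S+O(\ln N),\qquad \Lambda:=\ln\frac{\tilde P}{P^*W^N}=-\theta X_\tau+\tfrac12\theta^2S+o(1),\tag{19}$$
and $\theta^2S\le Ns^2$.

We now choose
$$q_i=\tilde P(A_i=\cdot\,|\,C^{i-1})\,W,\qquad s=t-2\gamma/\sqrt{Nv_0},$$
the second choice being needed only if $v_0>0$. The definition is not circular, because $q_i$ involves only the law of $(A^N,C^{i-1})$, which has already been constructed.

*A successful event.* Let $\mathcal F_i=\{\max_{j\le i}|X_j|<\gamma\sqrt N\}$. We claim that $\tilde P(\mathcal F_N)\ge c(\gamma)>0$ for large $N$.

Put $\alpha=\pi/(2\gamma\sqrt N)$ and $b_i=\tilde{\mathbb E}[1_{\mathcal F_i}\cos(\alpha X_i)]$. For large $N$ the cosine is nonpositive at the first exit, so $b_i\ge\tilde{\mathbb E}[1_{\mathcal F_{i-1}}\cos(\alpha X_i)]$. Taylor's formula and the martingale property give $b_i\ge(1-K\alpha^2)b_{i-1}-K\alpha^3$. Thus
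$$\tilde P(\mathcal F_N)\ge b_N\ge(1-K\alpha^2)^N-KN\alpha^3,$$
which proves the claim.

If $v_0>0$, then (19) gives $\Lambda\le Nt^2/2-\gamma t\sqrt{N/v_0}+o(1)$ on $\mathcal F_N$. If $v_0=0$, then $\Lambda=0$. Failure has probability at most $\eta=e^{-Nt^2/2}$ under $P^*W^N$. In both cases, therefore, $\tilde P(\mathcal F_N\cap\text{failure})\to0$.

Split $\mathcal F_N\cap\text{success}$ according to whether $\sum_iv_i\ge Nv_0$. Let $\mathcal G$ be the likelier part, and put $P'=\tilde P(\cdot|\mathcal G)$. For large $N$ we have $\tilde P(\mathcal G)\ge c(\gamma)/3$ and $d\le Nt^2$. Since $\mathcal G$ lies on one side of the split, (19) gives
$$\mathbb E'\xi_Q\le-\theta\min\{\mathbb E'v_Q,v_0\}+\gamma/\sqrt N+O(t^2).\tag{20}$$

*Comparison with the auxiliary variable.* Consider the five laws
$$q_Q,\qquad \tilde P_{C_Q|Q,C^{Q-1}},\qquad P'_{C_Q|Q,C^{Q-1}},\qquad P'_{C_Q|U},\qquad \pi_UW.$$
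Under $P'$, their successive root-mean-square distances are at most
$$K\theta,\qquad \sqrt{2\ln(1/\tilde P(\mathcal G))/N},\qquad \sqrt{2k},\qquad \sqrt{2d/N}.$$
The first bound follows from the construction. The second follows from the chain rule and Pinsker's inequality, the third from Pinsker's inequality, and the last from (11). Thus $m\le K(\sqrt k+t)$ for large $N$, with $K$ independent of $\gamma$.

Combining this with (18) and (20), we obtain
$$x'\le x-t\omega(v)+K_1t\sqrt k+4\gamma/\sqrt N,$$
with $K_1$ independent of $\gamma$. By (10) and (17), $\Gamma(\mathcal B)\le NF^+(p,t)+4\gamma\sqrt N+o(\sqrt N)$. Apply Lemma B.1 and let $\gamma\to0$. ∎

### 4) Converse for the source code

Use the reduction of Appendix A with the three events
$$\{\mathsf e\le\eta\},\qquad \mathcal T_1=\{\eta<\mathsf e\le1-1/N\},\qquad \mathcal T=\{\mathsf e>1-1/N\}.$$
Apply Lemma B.2 on the first, Lemma A.2 on the second, and $\Gamma\le NH_p(A|E)$ on the third. By (13),
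$$H(A^N|J,E^N)\le\Theta(\mathcal T)+K\Pr(\mathcal T_1)\sqrt{N\ln N}+o(\sqrt N).\tag{21}$$

The error constraint gives $b:=\epsilon+1/N-\Pr(\mathcal T)\ge\eta\Pr(\mathcal T_1)$. By (14), $\Theta(\mathcal T)$ exceeds the three explicit terms of (7) by at most
$$-NLb+\sigma_A\sqrt N\,[G(\Pr(\mathcal T))-G(\epsilon)]+o(\sqrt N)\le-NLb/2+o(\sqrt N).$$
The last step uses uniform continuity of $G$ when $b\le N^{-1/4}$, and boundedness of $G$ otherwise.

If $\epsilon\ge N^{-1/2}$, then $NLb/2\ge\frac L2\Pr(\mathcal T_1)\sqrt N\ln^2N$, which absorbs the middle term of (21). If $\epsilon<N^{-1/2}$, then $\Pr(\mathcal T_1)\le\epsilon/\eta=1/\ln^2N$, so that term is $o(\sqrt N)$. This proves (7). ∎

## Appendix C: Proof of Theorem 4.1

Part 2 of Appendix B applies unchanged, and Part 4 needs only (16) with remainder $o(Nt)$. To prove this, take a sequence of $(p,\eta)$-codebooks of near type. We may assume $\Gamma(\mathcal B)\ge N\Delta_0-o(N)$. Since $\lambda=0$, we have $\psi=\varphi$, $\langle\varphi,P\rangle=\Delta_0$ and $\sigma=\sqrt{v_0}$.

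*Consequences of regularity.* Let $\operatorname{lab}(\pi)$ be the point of $\mathcal S$ nearest to $\pi$, with ties broken in a fixed way. Affine independence gives affine functions $b_u$ with $b_u(u')=1\{u=u'\}$ on $\mathcal S$. By quadratic growth,
$$|b_u(\pi)-1\{\operatorname{lab}(\pi)=u\}|\le K\sqrt{\delta(\pi)}.$$
If $\pi$ is a conditional expectation of a random law $\pi'$, then $\mathbb Eb_{\operatorname{lab}(\pi)}(\pi')=\mathbb Eb_{\operatorname{lab}(\pi)}(\pi)$. It follows that
$$\Pr\{\operatorname{lab}(\pi)\ne\operatorname{lab}(\pi')\}\le K\big(\sqrt{\mathbb E\delta(\pi)}+\sqrt{\mathbb E\delta(\pi')}\big).\tag{22}$$
Similarly, for any Lipschitz function $f$ and any random law $\pi$,
$$\mathbb Ef(\pi)=\sum_{u\in\mathcal S}f(u)\,b_u(\mathbb E\pi)+O\big(\sqrt{\mathbb E\delta(\pi)}\big).\tag{23}$$

*The tilted law.* Fix $\gamma\in(0,1)$. For each ordering $\Pi$ of the coordinates, number them in that order. Construct $\tilde P$ as in Lemma B.2, now with $s=(1-\gamma)t$ and
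$$\tilde\pi_i=\tilde P(A_i=\cdot\,|\,C^{i-1},E_{i+1}^N),\qquad q_i=\tilde{\mathbb E}[\tilde\pi_i|A^N,C^{i-1}]\,W.$$
As before, $E^N$ is generated from $A^N$ independently of $C^N$. The definition is again recursive. The law of the source word and the first $i$ outputs depends only on the first $i$ entries of $\Pi$.

By Kolmogorov's inequality, the event $\{\max_i|X_i|\le\sqrt N(\ln N)^{1/4}\}$ has probability tending to one. On it, $\Lambda\le(1-\gamma)^2Nt^2/2+o(\ln N)$. Its intersection with success therefore also has probability tending to one. Split this intersection into $\mathcal G_1$ and $\mathcal G_2$, according to whether $\sum_iv_i\ge Nv_0$.

Conditioning on a part of probability at least $1/N$ gives a law $P'$ with $d=O(\ln N)$. Since $x-y=\langle\varphi,p\rangle-\mathbb E'\delta(\pi_U)$, (10) forces $\mathbb E'\delta(\pi_U)\to0$. The entropy identities in Lemma A.1 then give
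$$H(C^N)-H(E^N)=Nc_0+o(N),\qquad c_0=\Delta_0+H(C|A)-H(E|A).\tag{24}$$
The entropy of a mixture of three laws is within $\ln3$ of their average entropy. Hence (24) also holds under $\tilde P$, uniformly in $\Pi$.

*The effect of erasing Eve's symbols.* Let $\Pi$ be uniform, and work under $\tilde P$. Define
$$h(i,l)=H(C^i,E_{i+l+1}^N|\Pi),\qquad \bar\delta(i,l)=\mathbb E\,\delta\big(\tilde P(A_i=\cdot\,|\,C^{i-1},E_{i+l+1}^N,\Pi)\big).$$
Positions not yet used by the construction are exchangeable, each $A_i$ has law $p$, and the tilted channel is within $O(\theta)$ of $W$. Therefore, uniformly,
$$h(i,l)-h(i-1,l)=c_0-\bar\delta(i,l)+o(1),\tag{25}$$
$$h(i,l)-h(i,l+1)=c_1+O\big(\sqrt{\bar\delta(i+1,l)}\big)+o(1).\tag{26}$$
For (25), the left side is the entropy of $C_i$ minus that of $E_{i+l}$, both given $(C^{i-1},E_{i+l+1}^N,\Pi)$. For (26), apply (23) to $f(\pi)=H(\pi Z)$, which gives the constant $c_1=\sum_uH(uZ)b_u(P)$.

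By (24) and (25), $\sum_i\bar\delta(i,0)=o(N)$. Summing (25) at $l$ and at $0$ then gives, for $i_1<i_2\le N-l$,
$$\sum_{i_1<i\le i_2}\bar\delta(i,l)=[h(i_2,0)-h(i_2,l)]-[h(i_1,0)-h(i_1,l)]+o(N).\tag{27}$$
Each bracket lies in $[0,l\ln|\mathcal E|]$, so $\sum_i\bar\delta(i,l)\le Kl+o(N)$.

We now improve this bound. Fix $0<\zeta<1/4$ and $0<\alpha\le\zeta/3$, and let $\mathcal I$ be the set of integers in $(\zeta N,(1-2\zeta)N]$. Insert (26) into (27), where the terms $lc_1$ cancel. Average over $i_1\in[0,\zeta N]$ and $i_2\in[(1-2\zeta)N,(1-\zeta)N)$. The Cauchy-Schwarz inequality and the bound just proved give
$$\sum_{i\in\mathcal I}\bar\delta(i,l)\le K_\zeta\alpha^{3/2}N+o(N)\qquad\text{for all } l\le3\alpha N.$$

Let $\tilde\pi_i^{\alpha'}$ be the posterior of $A_i$ after each of $E_{i+1},\dots,E_N$ is erased independently with probability $\alpha'$. By exchangeability, $\mathbb E\delta(\tilde\pi_i^{\alpha'})$ is a binomial average of $\bar\delta(i,l)$. After averaging over $\alpha'\in[\alpha,2\alpha]$, the beta integral bounds the weight of each $l$ by $1/(\alpha(N-i+1))$. The total weight of $l>3\alpha N$ tends to zero. So for some $\alpha'\in[\alpha,2\alpha]$, with $i$ uniform on $\mathcal I$,
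$$\mathbb E\delta(\tilde\pi_i^{\alpha'})\le K_\zeta\alpha^{3/2}+o(1),\qquad \Pr\{\operatorname{lab}(\tilde\pi_i^{\alpha'})\ne\operatorname{lab}(\tilde\pi_i)\}\le K_\zeta\alpha^{3/4}+o(1).\tag{28}$$
The second bound follows from (22).

*Removing the dependence on Eve's noise.* Fix $u\in\mathcal S$ and condition on $\Omega=(\Pi,i,A^N,C^{i-1})$. Then $\mathbf E=E_{i+1}^N$ has independent coordinates, whose atoms are at least $z_0=\min_{a,e}Z(e|a)>0$. Put
$$f(\mathbf E)=1\{\operatorname{lab}(\tilde\pi_i)=u\},\qquad f_\alpha(\mathbf E)=\Pr\{\operatorname{lab}(\tilde\pi_i^{\alpha'})=u\,|\,\Omega,\mathbf E\},\qquad \mu=\mathbb E[f|\Omega].$$
For a $[0,1]$-valued function $F$ on this product space, define
$$\operatorname{Inf}_j(F)=\mathbb E\operatorname{Var}_{E_j}F,\qquad \operatorname{NS}_\alpha(F)=\mathbb E[F(\mathbf E)(1-F(\mathbf E'))],$$
where $\mathbf E'$ resamples each coordinate with probability $\alpha$. Averaging over $\Omega$, we claim that
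$$\mathbb E\operatorname{NS}_\alpha(f)+\mathbb E|f-f_\alpha|\le K_\zeta\alpha^{3/4}+o(1),\qquad \mathbb E\max_j\operatorname{Inf}_j(f_\alpha)\le K_\zeta\alpha^{1/2}+o(1).\tag{29}$$

The bound on $\mathbb E|f-f_\alpha|$ is immediate from (28). For the noise sensitivity, resample the erased coordinates and compare both labels with $\operatorname{lab}(\tilde\pi_i^{\alpha'})$. Then use (28) and $\operatorname{NS}_\alpha\le\operatorname{NS}_{\alpha'}$.

For the influences, call $j$ *pivotal* if, given the other partly erased observations, two values of $E_j$ produce different labels. By Jensen's inequality, $\operatorname{Inf}_j(f_\alpha)\le\Pr\{j\text{ pivotal}|\Omega\}$. The posterior with $E_j$ erased is a mixture, with weights at least $z_0$, of the posteriors with $E_j$ revealed. If $j$ is pivotal, (22) applied to this mixture shows that one of these $|\mathcal E|+1$ posteriors has $\delta\ge c$, for a constant $c>0$. Given $\Omega$ and the other observations, each state of coordinate $j$ has probability at least $\alpha z_0$. Thus, for every $j$,
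$$c\alpha z_0\Pr\{j\text{ pivotal}|\Omega\}\le\mathbb E[\delta(\tilde\pi_i^{\alpha'})|\Omega],$$
and (29) follows from (28).

The Majority Is Stablest theorem for finite product spaces [14, Thm. 4.4] states the following. For fixed $z_0$, $\alpha\in(0,1)$ and $\nu>0$, there is $\tau_0>0$ such that every $[0,1]$-valued $F$ with mean $\mu_F$ and all influences at most $\tau_0$ satisfies
$$\operatorname{NS}_\alpha(F)\ge\Pr\{N_1\le w<N_2\}-\nu,\qquad w=\Phi^{-1}(\mu_F).$$
Here $N_1,N_2$ are standard normal with correlation $1-\alpha$. Since $\mu_F(1-\mu_F)\le e^{-w^2/2}$,
$$\Pr\{N_1\le w<N_2\}=\int_{1-\alpha}^1\frac{e^{-w^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}\,d\rho\ge\frac{\sqrt\alpha}{5}\,\mu_F^2(1-\mu_F)^2.$$

Apply this at noise level $\alpha$ to $F=f_{\alpha_1}$, where $\alpha_1$ is a second erasure level. Let $N\to\infty$ and then $\alpha_1\to0$. By (29), the influence condition holds with probability tending to one, and $F-f\to0$ in $L^1$. Comparing with the bound on $\operatorname{NS}_\alpha(f)$ in (29) gives
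$$\limsup_{N\to\infty}\mathbb E[\mu^2(1-\mu)^2]\le K_\zeta\alpha^{1/4}.$$
Let $\alpha\to0$ and then $\zeta\to0$. For every $u$, we obtain $\mathbb E[\mu(1-\mu)]\to0$ with $i$ uniform on $\{1,\dots,N\}$. Since also $\mathbb E\delta(\tilde\pi_Q)\to0$, the conditional variance of $\tilde\pi_Q$ given $\Omega$ tends to zero in mean. Hence we can fix an ordering for each $N$ such that
$$\tilde{\mathbb E}\|q_Q-\tilde\pi_QW\|^2\to0,\qquad \tilde{\mathbb E}\delta(\tilde\pi_Q)\to0.\tag{30}$$

*The codebook bound.* Let $\mathcal G$ be the likelier of $\mathcal G_1,\mathcal G_2$, and put $P'=\tilde P(\cdot|\mathcal G)$, so that $P'\le3\tilde P$ for large $N$. Refine $\tilde\pi_Q$ by also revealing which of $\mathcal G_1$, $\mathcal G_2$ or their complement occurred. The refined posterior equals $\pi_U$ on $\mathcal G$, and its mean gap tends to zero by the argument preceding (24). By (22) and quadratic growth, its distance from $\tilde\pi_Q$ tends to zero in probability. Thus (30) gives $m\to0$.

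Applying (23) to the integrand of $V(U)$, both for $\pi_U$ and for an optimal auxiliary variable, gives $v\to v_0$. On $\mathcal G$ we have $|X_N|=o(Nt)$, so (18) and (19) yield
$$x'\le x-(1-\gamma)t\sqrt{v_0}+o(t).$$
Finally, $x-y\le\langle\varphi,p\rangle$, and (10) gives
$$\Gamma(\mathcal B)\le N\big[\Delta_0+\langle\psi,p-P\rangle-(1-\gamma)\sigma t\big]+o(Nt).$$
Letting $\gamma\to0$ completes the proof. ∎
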